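\documentclass{article}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\jb}{\langle j\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{Differential Privacy with Hidden Groups:\\ The Minimax Rate in the Random Effects Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

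\begin{document}
\maketitle

\begin{abstract}
Participants in a longitudinal study may share random effects without the analyst knowing who shares with whom. \citet{RA} observed that one large group makes the noisy Winsorized mean inconsistent, and asked whether the group structure can be learned privately to do better. We determine how much better one can do. Suppose $n$ users contribute $T$ observations each, and at most $\alpha n$ of them share Gaussian effects in unobserved groups of size at most $n_\star$. For fixed known variances, the minimax error for the common mean is of order
\[
\min\Big\{\sqrt{\frac{\alpha n_\star}{n}},\ \frac{\alpha}{T^{1/4}\log^2 n}\Big\}
\]
whenever this quantity exceeds the private i.i.d.\ rate by a power of $n$. The lower bound holds for all estimators, private or not. The Winsorized mean attains the first term, so it cannot be improved until the groups reach size $\alpha n/(\sqrt T\log^4n)$. The second term is attained by a new user-level private estimator that compares the two tails of the sample. It remains consistent when half of the users form a single group. For bounded $T$ the same rate is attainable in the local model. In the least favorable prior, the group sizes have a Zipf tail.
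\end{abstract}

\section{Introduction}

User-level differential privacy (uDP) protects all observations of a person at once, which makes it a natural requirement for longitudinal studies \citep{levy,kent}. Most of its statistical theory treats users as independent. In practice, users who attend the same clinic or own the same measuring device are correlated, and these ties are often not recorded.

\citet{RA} developed private estimators for dependent data. Under weak dependence, their noisy Winsorized mean has nearly the i.i.d.\ rate. One of their applications is the random effects location model, where the users in a group share a Gaussian effect. There the error bound is of order $\sqrt{n_\star/n}$ up to logarithms, with $n_\star$ the size of the largest group (their Corollary 5.10). Their Example 5.12 shows that a single correlated block of linear size makes the empirical mean inconsistent. They point out that an estimator told the members of the block could do better, and leave open whether such information can be acquired privately.

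We study this question in the random effects model itself. There is much to gain. If half of the users share their effect with nobody, an oracle that averages only those users has error $n^{-1/2}$, whatever the other groups look like. We show that little of this gain is available without the labels. Let $\alpha\le 1/2$ bound the fraction of users who share their effect, and let $b\asymp T^{-1/2}$ be the noise level of a user's average relative to the random effects. The answer is
\begin{equation}\label{eq:rate}
r:=\min\Big\{\sqrt{\frac{\alpha n_\star}{n}},\ \frac{\alpha\sqrt b}{\log^2n}\Big\}.
\end{equation}

Our contributions are the following.

\begin{enumerate}[(a)]
\item Lower bound for hidden groups: no estimator has error of smaller order than $r$, even without privacy (Theorem \ref{thm:lower}). For example, if $T$ is fixed, group sizes are unrestricted and $99\%$ of the users are independent of everyone else, the error is at least of order $1/\log^2 n$.

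\item Optimality of the Winsorized mean: it attains $r$ when $n_\star\lesssim \alpha bn/\log^4n$. In this range the oracle can be polynomially better, but no attempt to detect and downweight groups improves the rate.

\item Consistency with large groups: for larger $n_\star$ we construct a uDP estimator that attains $r$ (Theorem \ref{thm:upper}). The two bounds agree up to constants, including the power of the logarithm.

\item Repeated measurements: with large groups, the error decreases as $T^{-1/4}$. It stays polynomially above that of the oracle until $T$ is nearly $n^2$.

\item Local DP: an interactive local protocol attains the same rate under a stronger restriction on $T$ and $\varepsilon$ (Theorem \ref{thm:local}).
\end{enumerate}

\subsection{Related Work}

Private Winsorized means centered by a stable histogram go back to \citet{KV}. User-level Winsorized means were analyzed by \citet{levy} and \citet{kent}. Recent work on privacy with dependent observations includes \citet{IR} on spectral densities and \citet{hanada} on linear mixed models, where the groups are known sites. In econometrics, \citet{KS} prove impossibility results for large clusters that are observed but have an unknown dependence structure inside. We know of no earlier minimax analysis with unobserved groups.

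One may also regard the grouped users as outliers. The median then gives error of order $\alpha+n^{-1/2}$ \citep{huber}, which does not vanish for fixed $\alpha$. Logarithmic gains are known when the outliers are shifted copies of the null distribution. In our range of parameters, and for $\alpha\le1/4$, the optimal error is $\alpha/\sqrt{\log n}$ for arbitrary shifts \citep{KG} and $\alpha/\log^{3/2}n$ for shifts of one sign \citep{CDRV}; see \citet{DIKL} for general noise. These are the closest results to ours, but they do not transfer. Given its effect, a group is narrower than the null distribution, so it is not a shifted copy. Conversely, their lower bounds choose where the outliers lie, whereas in our model every observation must have exactly the null marginal.

Several of our tools are borrowed. Matching Fourier transforms on an interval is the approach to lower bounds of \citet{CJ} and \citet{KG}. Our prior modifies the normalized stable weights of \citet{PY}; priors of this type were used for lower bounds in species sampling by \citet{FN}. Our quadrature lemma adapts the iteration for irregular sampling of \citet{FG}. The estimator uses deconvoluting kernels \citep{SC} and a private binary search, as in \citet{GRS}.

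\section{Preliminaries}

\subsection{Notation}

We write $\phi_v$ for the density of $\mathcal N(0,v^2)$, $\phi:=\phi_1$, and $\Lap(s)$ for a centered Laplace variable of scale $s$. We set $L:=\sqrt{\log n}$ and let $\Pi$ be the projection onto $[-3L,3L]$. Two numbers are fixed throughout: an exponent $\kappa\in(0,1)$ and a failure probability $\gamma\in(0,1/2)$. Constants, including those hidden by $\lesssim$ and $\asymp$, depend at most on $\kappa$ and $\gamma$. All accuracy statements assume $n\ge n_0(\kappa,\gamma)$, and $o(1)$ terms are uniform in the remaining parameters.

\subsection{Differential Privacy}

\begin{definition}{(User-Level Privacy).}
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-uDP if $\P(\mathcal A(y)\in S)\le e^\varepsilon\P(\mathcal A(y')\in S)+\delta$ for all events $S$ and all datasets $y,y'$ that differ in the data of one user. An interactive protocol is $\varepsilon$-uLDP if each user communicates only through purely private randomizers whose budgets sum to at most $\varepsilon$.
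\end{definition}

We take $\varepsilon,\delta\in(0,1)$ and use the Laplace mechanism and basic composition \citep{DR}. We also use the stable histogram. It adds $\Lap(\frac2{n\varepsilon})$ to the empirical mass $\hat p_k$ of each nonempty bin, and reports zero for empty bins and for noisy values below $\frac{2}{n\varepsilon}\log\frac2\delta+\frac1n$. Its output $(\tilde p_k)$ is $(\varepsilon,\delta)$-DP \citep[Lemma 2.3]{KV}. A union bound over at most $n$ Laplace variables shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:hist}
\max_k|\tilde p_k-\hat p_k|\lesssim \frac{\log(n/\delta)}{n\varepsilon}.
\end{equation}

\subsection{Hidden Groups}

\begin{definition}{(Random Effects with Hidden Groups).}\label{def:model}
A partition of the users $u\in[n]$ is \emph{admissible} if every group has at most $n_\star$ members and at most $\alpha n$ users belong to groups of size two or more. Here $\alpha\in(0,1/2]$. For an unknown admissible partition $u\mapsto g(u)$ and an unknown $\mu\in\R$, we observe
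\[
Y_{ut}=\mu+U_{g(u)}+\epsilon_{ut},\qquad u\in[n],\ t\in[T],
\]
where all $U_g\sim\mathcal N(0,\sigma_U^2)$ and $\epsilon_{ut}\sim\mathcal N(0,\sigma^2)$ are independent. The variances are known, and $b:=\sigma/(\sigma_U\sqrt T)\le1$.
\end{definition}

This is Definition 5.8 of \citet{RA} with white noise and without labels. We rescale so that $\sigma_U=1$. The user averages are then
\[
X_u=\mu+U_{g(u)}+bN_u,\qquad N_u\sim\mathcal N(0,1)\ \text{i.i.d.}
\]
The residuals $Y_{ut}-X_u$ are independent of $X=(X_1,\dots,X_n)$ and have a known law. Hence it suffices to consider randomized estimators based on $X$. Protecting each $X_u$ gives user-level privacy.

\section{Tail Statistics}\label{sec:tail}

There are few large groups, so their effects rarely fall far out in the tails. Our estimator therefore looks at the sample at distance about
\[
\Lambda:=\kappa L/100
\]
from the mean. The results of this section are proven in Appendix \ref{app:tail}.

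\subsection{Finding a Private Midpoint}

Algorithm \ref{alg:mid} locates the point where the right tail of the histogram drops below a prescribed height.

\begin{algorithm}[H]
\caption{TailMidpoint$(X,\varepsilon,\delta)$}\label{alg:mid}
\begin{algorithmic}[1]
\STATE $(\tilde p_k)\gets$ stable histogram of $X$ with bins $[k/\Lambda,(k+1)/\Lambda)$, $k\in\Z$, and budget $(\varepsilon,\delta)$
\STATE $q\gets\phi_{\sqrt{1+b^2}}(\Lambda)/\Lambda$
\STATE $\hat k\gets\max\{k:\tilde p_k\ge q\}$, or $0$ if there is no such $k$
\RETURN $m_0:=\hat k/\Lambda-\Lambda$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mid}
Let $A:=8+2\log(1/\gamma)$. If $\max_k|\tilde p_k-\hat p_k|\le n^{-\kappa/2}$ with probability $1-o(1)$, then $|m_0-\mu|\le A/\Lambda$ with probability at least $1-\gamma/4$.
\end{lemma}

\subsection{Comparing the Two Tails}

To decide on which side of a candidate $m$ the mean lies, we compare the mass of the random effects in many pairs of narrow windows placed symmetrically about $m$. Set
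\[
h:=b/\Lambda,\qquad J:=\lfloor\Lambda^2/b\rfloor,\qquad z_j:=\Lambda+jh\in[\Lambda,2\Lambda]\quad(j\in[J]).
\]
Let $\omega$ be the density of a sum of four independent uniform variables on $[-\frac14,\frac14]$, and put
\[
k(y):=\int e^{\mathrm ity}\omega(t)\,dt=\Big(\frac{\sin(y/4)}{y/4}\Big)^4,\qquad 
k_\Lambda(y):=\int e^{\mathrm ity+\Lambda^2t^2/2}\omega(t)\,dt .
\]
The $j$-th contrast and its deconvolved version are
\begin{align*}
F_j(x)&:=\frac{e^{-z_j^2/2}}{h}\sinh(z_jx)\Big[k\Big(\frac{x-z_j}h\Big)+k\Big(\frac{x+z_j}h\Big)\Big],\\
G_j(x)&:=\frac{e^{-(1+b^2)z_j^2/2}}{2h}\sum_{\iota,\iota'\in\{\pm1\}}\iota\, e^{\iota z_jx}\,k_\Lambda\Big(\frac{x-(\iota'+\iota b^2)z_j}{h}\Big).
\end{align*}
Both are real and odd, and $F_j\ge0$ on $[0,\infty)$. With $N\sim\mathcal N(0,1)$, define
\[
H_j(v):=\big(\E[G_j(v+bN)^2]\big)^{1/2},\qquad \Delta:=\sup_{|x|\le3L}\sum_{j}|G_j(x)|,\qquad D:=n^{\kappa/10}.
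\]

\begin{lemma}\label{lem:kernel}
We have $\E[G_j(v+bN)]=F_j(v)$ for all $v$, and $\Delta\le D/b$. If $V\sim\mathcal N(s,1)$ with $s\in[0,1]$, then
\[
\E[F_j(V)]\gtrsim s\Lambda,\qquad \E[(1+V^2)H_j(V)^2]\le \frac Db,\qquad \E\Big[\Big(\sum_jH_j(V)\Big)^2\Big]\le \frac D{b^2}.
\]
\end{lemma}

A large group that does land in a window can dominate it. We limit the damage by passing each contrast through $\tanh$. For $\tau>0$, define
\begin{equation}\label{eq:S}
S(m,\tau):=\frac1J\sum_{j=1}^J\tanh\Big(\frac1{n\tau}\sum_{u=1}^nG_j\big(\Pi(X_u-m)\big)+\xi_j\Big).
\end{equation}
The $\xi_j$ are symmetric, mutually independent and independent of the data. They equal zero except in Section \ref{sec:local}. Let $S_0(m,\tau)$ be the same statistic without the projection $\Pi$.

\begin{lemma}\label{lem:test}
There is a constant $C_1\ge1$ with the following property. Suppose that $nb\alpha^2\ge n^{2\kappa}$, that $s:=\mu-m$ satisfies $|s|\le A/\Lambda$, and that
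\[
\tau\ge\max\{C_1\alpha/\Lambda^2,\ |s|\Lambda\},\qquad \max_j\Var(\xi_j)\le\alpha/(\tau\Lambda^2).
\]
Then, for every admissible partition,
\[
\sign(s)\,\E[S_0(m,\tau)]\gtrsim\frac{|s|\Lambda}{\tau}\qquad\text{and}\qquad \Var(S_0(m,\tau))\lesssim\frac{\alpha b}{\tau\Lambda^4}.
\]
\end{lemma}

Informally, a window is disturbed only by groups of one order of magnitude: smaller groups average out, and larger ones seldom land in it. The windows cover about $\Lambda^2$ orders of magnitude, among which the budget $\alpha$ has to be divided. A typical contrast thus has noise $\alpha/\Lambda^2$ and signal $s\Lambda$. Averaging $J$ of them detects $s\asymp\alpha/(\Lambda^3\sqrt J)\asymp\alpha\sqrt b/\log^2n$.

\section{User-Level DP Estimation with Hidden Groups}\label{sec:main}

\subsection{Mean Estimator}

Algorithm \ref{alg:main} returns a noisy Winsorized mean when the groups are known to be small. Otherwise it refines the midpoint by a search driven by the sign of \eqref{eq:S}. The constant $C_2\ge1$ is chosen in the proof.

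\begin{algorithm}[H]
\caption{HiddenGroupMean$(X,\varepsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $m_0\gets\operatorname{TailMidpoint}(X,\varepsilon/2,\delta)$
\IF{$\sqrt{\alpha n_\star/n}\le\alpha\sqrt b/\log^2n$}
\RETURN $m_0+\frac1n\sum_u\Pi(X_u-m_0)+\Lap(\frac{12L}{n\varepsilon})$
\ENDIF
\STATE $R_i\gets(7/8)^iA/\Lambda$ and $\tau_i\gets\max\{C_1\alpha/\Lambda^2,R_i\Lambda\}$ for $i\ge0$
\STATE $i_\star\gets\min\{i\ge0:R_i\le C_2\alpha\sqrt b/\Lambda^4\}$
\FOR{$i=0,\dots,i_\star-1$}
\STATE $\tilde S_i\gets S(m_i,\tau_i)+\Lap\big(\frac{4i_\star\Delta}{Jn\tau_i\varepsilon}\big)$
\STATE $m_{i+1}\gets$ a nearest point of $\frac{R_i}4\Z$ to $m_i+\frac{R_i}{4}\sign(\tilde S_i)$
\ENDFOR
\RETURN $m_{i_\star}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

The next theorem, proven in Appendix \ref{app:upper}, requires no bound on $\mu$.

\begin{theorem}\label{thm:upper}
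Algorithm \ref{alg:main}, denoted by $\mathcal A$, is $(\varepsilon,\delta)$-uDP. Suppose that the rate \eqref{eq:rate} satisfies
\begin{equation}\label{eq:regime}
r\ge n^\kappa\Big(\frac1{\sqrt n}+\frac{\log(e/\delta)}{n\varepsilon}\Big).
\end{equation}
Then, for every $\mu\in\R$ and every admissible partition, $|\mathcal A(X)-\mu|\lesssim r$ with probability at least $1-\gamma$.
\end{theorem}

\subsection{Minimax Optimality}

Our main result is that this guarantee cannot be improved, even by giving up privacy.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $n_\gamma$ such that the following holds for $n\ge n_\gamma$, $\alpha\in(0,1/2]$, $b\in[1/n,1]$ and integers $n_\star\ge\log^2n$. For every randomized estimator $\mathcal A$, there are $\mu\in[0,1]$ and an admissible partition with
\[
\P\bigg(|\mathcal A(X)-\mu|\ge c_\gamma\min\Big\{\sqrt{\frac{\alpha n_\star}{n}},\ \frac{\alpha\sqrt b}{\log^2n}\Big\}\bigg)>\gamma .
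\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The difficulty is that a prior may choose the group sizes, but the effects must be i.i.d.\ Gaussian and independent of those sizes. We spread the sizes over all scales, so that each short interval, even far in the tails, is likely to contain a group of appreciable relative weight. We then express a shift of $\mu$ as a change of the weights that leaves all locations fixed. Finally, we cancel this change at all observable frequencies by slightly reweighting the leading groups in each interval.

Define the minimax error of a class of estimators as the infimum of all $t$ for which some member satisfies $\P(|\mathcal A-\mu|>t)\le\gamma$ for all $\mu$ and all admissible partitions. Condition \eqref{eq:regime} implies $b\ge1/n$ and $n_\star\ge n^{2\kappa}$. The two theorems therefore combine, and in the original units they give the following.

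\begin{corollary}\label{cor:minimax}
Under \eqref{eq:regime}, the minimax errors of all estimators and of $(\varepsilon,\delta)$-uDP estimators in the model of Definition \ref{def:model} are both of order
\[
\min\Big\{\sigma_U\sqrt{\frac{\alpha n_\star}n},\ \frac{\alpha\sqrt{\sigma\sigma_U}}{T^{1/4}\log^2n}\Big\}.
\]
\end{corollary}

\begin{remark}
The loss comes from the labels being unobserved. Keeping observed labels private costs little. Indeed, suppose each record contains its label, and average $\Pi(X_u-m_0)$ over the first $\lceil n/2\rceil$ users whose label is unique, padding with zeros if necessary. Changing one record affects that user, at most one former partner and at most one new partner. So at most three terms change, and the Laplace mechanism gives error $O(n^{-1/2}+L/(n\varepsilon))$ under \eqref{eq:regime}.
\end{remark}

\begin{remark}
The results extend to errors that are correlated in time with a common, known and invertible covariance $\Sigma$. Take $X_u$ to be the generalized least squares average of user $u$. The residuals are again independent of $X$, and $b^{-2}=\sigma_U^2\mathbf 1^\top\Sigma^{-1}\mathbf 1$.
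\end{remark}

\section{Extensions to Local Differential Privacy}\label{sec:local}

Algorithm \ref{alg:main} accesses the data only through sums over users. Three changes make it local.
\begin{enumerate}
\item The histogram is restricted to the bins that meet $[-2n,2n]$. Each user releases the vector of bin indicators with $\Lap(4/\varepsilon)$ added to every entry, and $(\tilde p_k)$ is the average of these vectors.
\item For the Winsorized mean, each user releases $\Pi(X_u-m_0)+\Lap(12L/\varepsilon)$.
\item In round $i$ of the search, each user releases $(G_j(\Pi(X_u-m_i)))_{j\in[J]}$ with $\Lap(4i_\star\Delta/\varepsilon)$ added to every entry. The server computes \eqref{eq:S} from these messages.
\end{enumerate}
The server adds no noise of its own. The following guarantee is proven in Appendix \ref{app:local}.

\begin{theorem}\label{thm:local}
The protocol is $\varepsilon$-uLDP. If $r\sqrt b\ge n^\kappa/(\varepsilon\sqrt n)$ and $|\mu|\le n$, then for every admissible partition its error is $\lesssim r$ with probability at least $1-\gamma$.
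\end{theorem}

By Theorem \ref{thm:lower}, this rate is optimal. For $b\asymp1$, the condition only asks that $r$ exceed the local i.i.d.\ rate $1/(\varepsilon\sqrt n)$ by a power of $n$.

\section{Final remarks}

We have determined how far the random effects guarantee of \citet{RA} can be improved without group labels. The Winsorized mean is optimal up to group size $\alpha bn/\log^4n$. Beyond that size the minimax error stops growing, and private estimators attain it.

Our upper bound establishes attainability and is not meant as a practical method. It needs very large $n$, and it relies on Gaussian effects with known variances. We have not determined the sharp rate when $r$ is within a subpolynomial factor of the i.i.d.\ rate, or when $b\gg1$. It also remains open whether local privacy has an additional cost when $T$ is too large for Theorem \ref{thm:local}.

\appendix

\section{Auxiliary Results}

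The next lemma reproduces the low frequencies of a measure using prescribed probability measures, one in each cell of a grid.

\begin{lemma}\label{lem:quad}
There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. Let $\Omega\ge1$, $h=c_0/\Omega$, $I_j=[jh,(j+1)h)$ and $\jb=1+|jh|$ for $j\in\Z$. Let $\nu_j$ be a probability measure on $I_j$, and let $\lambda$ be a finite signed measure. Then there are real numbers $a_j$, depending measurably on these data, such that $\sum_ja_j\nu_j$ and $\lambda$ have the same Fourier transform on $[-\Omega,\Omega]$, and
\[
\sum_j|a_j|^p\jb^{-lp}\le C\sum_j|\lambda|(I_j)^p\jb^{-lp}\qquad\text{for }p\in\{1,4\},\ l\in\{0,2\}.
\]
\end{lemma}

\begin{proof}
Fix a real Schwartz function $\Psi_1$ whose Fourier transform equals $1$ on $[-1,1]$. Put $\Psi(x)=\Omega\Psi_1(\Omega x)$ and $\mathcal E(x)=\Omega(1+\Omega|x|)^{-4}$. If $y$ and $z$ lie in the same cell, then with absolute constants
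\begin{equation}\label{eq:envelope}
|\Psi(x-y)|\lesssim \mathcal E(x-z),\qquad|\Psi(x-z)-\Psi(x-y)|\lesssim c_0\,\mathcal E(x-z).
\end{equation}
Let $\|\psi\|$ denote any of the four norms $\|(1+|x|)^{-l}\psi\|_{L^p}$. Since $(1+|z|)^l\le(1+|x|)^l(1+\Omega|x-z|)^2$, Young's inequality gives $\|\mathcal E*\psi\|\le2\|\psi\|$.

For integrable $\psi$, define $P\psi=\sum_j(\int_{I_j}\psi)\nu_j$ and $M\psi=\Psi*(\psi-P\psi)$. By \eqref{eq:envelope}, $|M\psi|\lesssim c_0\,\mathcal E*|\psi|$. Choose $c_0$ so that $\|M\psi\|\le\|\psi\|/2$ in all four norms. Then $\psi:=\sum_{i\ge0}M^i(\Psi*\lambda)$ converges and solves
\[
\psi=\Psi*(\lambda+\psi-P\psi).
\]
Taking Fourier transforms shows that those of $P\psi$ and $\lambda$ agree on $[-\Omega,\Omega]$. Set $a_j=\int_{I_j}\psi$.

Let $\bar\lambda$ be the function equal to $|\lambda|(I_j)/h$ on $I_j$. By \eqref{eq:envelope}, $|\Psi*\lambda|\lesssim\mathcal E*\bar\lambda$, so $\|\psi\|\lesssim\|\bar\lambda\|$. H\"older's inequality on each cell now gives
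\[
\sum_j|a_j|^p\jb^{-lp}\lesssim h^{p-1}\|\psi\|^p\lesssim h^{p-1}\|\bar\lambda\|^p\lesssim\sum_j|\lambda|(I_j)^p\jb^{-lp}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:tail}}\label{app:tail}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Each $X_u$ is $\mathcal N(\mu,v^2)$ with $v^2=1+b^2\in[1,2]$. Since $q\ge n^{-\kappa/10}$, the histogram errors are at most $q/2$ with probability $1-o(1)$.

Mills' inequality gives $\P(X_u\ge\mu+\Lambda+A/\Lambda)\le2qe^{-A/2}$. By Markov's inequality, the empirical mass of this half-line is below $q/2$, except with probability $4e^{-A/2}\le\gamma/10$. In that case no bin inside the half-line has $\tilde p_k\ge q$.

Some bin is contained in $[\mu+\Lambda-A/\Lambda,\ \mu+\Lambda-(A-2)/\Lambda]$. Its probability is at least $\phi_v(\Lambda-(A-2)/\Lambda)/\Lambda\ge qe^{(A-3)/2}\ge12q$. The singletons are i.i.d.\ and number at least $n/2$, and $nq\to\infty$. So with probability $1-o(1)$ this bin has $\hat p_k\ge2q$, and hence $\tilde p_k\ge q$. Together, the two facts give $|\hat k/\Lambda-\mu-\Lambda|\le A/\Lambda$.
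\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
The function $F_j$ is a superposition of exponentials $e^{\zeta x}$ with $\zeta=\iota z_j+\mathrm it/h$ and $|t|\le1$. Because $b/h=\Lambda$, multiplying each of them by $e^{-b^2\zeta^2/2}$ produces $G_j$. The first identity then follows from $\E[e^{\zeta bN}]=e^{b^2\zeta^2/2}$.

As $F_j$ is odd,
\[
\E[F_j(V)]=2e^{-s^2/2}\int_0^\infty F_j(x)\phi(x)\sinh(sx)\,dx .
\]
The integrand is nonnegative. On $[z_j,z_j+h]$ we have $F_j\phi\gtrsim1/h$ and $\sinh(sx)\ge s\Lambda$. Thus $\E[F_j(V)]\gtrsim s\Lambda$.

The density $\omega$ is $C^2$ and supported on $[-1,1]$. Two integrations by parts give $|k_\Lambda(y)|\lesssim e^{\Lambda^2}(1+|y|)^{-2}$. Therefore
\[
|G_j(x)|\lesssim h^{-1}e^{\Lambda^2+2\Lambda|x|}\chi_j(x),\qquad \chi_j(x):=\sum_{\iota,\iota'}\Big(1+\frac{|x-(\iota'+\iota b^2)z_j|}h\Big)^{-2}.
\]
We have $\int\chi_j^2\lesssim h$. We also have $\sum_j\chi_j\lesssim\Lambda^2$: if $b\le1/2$, the centers for fixed $\iota,\iota'$ are at least $3h/4$ apart, and otherwise $J\le2\Lambda^2$. Hence $b\Delta\lesssim\Lambda^3e^{\Lambda^2+6\Lambda L}=o(D)$.

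Next, $\chi_j(v+bN)\le\chi_j(v)(1+\Lambda|N|)^2$ and $\E[e^{8\Lambda|N|}]\le2e^{32\Lambda^2}$. It follows that
\[
H_j(v)\lesssim h^{-1}e^{17\Lambda^2+2\Lambda|v|}\chi_j(v).
\]
The supremum and the integral of $(1+v^2)e^{4\Lambda|v|}\phi(v-s)$ are both $\lesssim e^{18\Lambda^2}$. So the last two expectations in the lemma are $\lesssim e^{52\Lambda^2}/h$ and $\lesssim\Lambda^4e^{52\Lambda^2}/h^2$. Finally, $\Lambda^6e^{52\Lambda^2}=o(D)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
By symmetry, assume $s>0$. Let $n_g$ be the size of group $g$, and put $w_g=n_g/n$ and $V_g=s+U_g$. Then $S_0=J^{-1}\sum_j\tanh Z_j$, where
\[
Z_j=\sum_g\zeta_{gj}+\xi_j,\qquad\zeta_{gj}=\frac1{n\tau}\sum_{u:g(u)=g}G_j(V_g+bN_u).
\]
The vectors $(\zeta_{gj})_j$ are independent across groups. Given $V_g$, the variable $\zeta_{gj}$ has mean $w_gF_j(V_g)/\tau$ and variance at most $n_gH_j(V_g)^2/(n\tau)^2$. The hypotheses imply
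\begin{equation}\label{eq:slack}
nb\tau\alpha\ge n^{2\kappa}/\Lambda^2\gg D .
\end{equation}

\emph{Step 1: total influence.} We show, with a constant that does not depend on $C_1$, that
\begin{equation}\label{eq:Q}
Q:=\frac1J\sum_g\E\Big[\Big(\sum_j1\wedge|\zeta_{gj}|\Big)^2\Big]+\frac1J\sum_j\Var(\xi_j)\lesssim\frac{\alpha}{\tau\Lambda^2}.
\end{equation}
The second sum is bounded by assumption. For $n_g\ge2$, split $\zeta_{gj}$ into its conditional mean and a centered part, and use $1\wedge|x+y|\le1\wedge|x|+|y|$. Apply Minkowski's inequality given $V_g$ and then Lemma \ref{lem:kernel}. The centered parts and the singletons together contribute at most a constant times
\[
\frac1J\sum_g\frac{n_g}{(n\tau)^2}\,\frac D{b^2}\lesssim\frac{D}{nb\tau^2\Lambda^2}\le\frac\alpha{\tau\Lambda^2},
\]
where the last step uses \eqref{eq:slack}.

For the conditional means, define
\[
M(x)=\max_{z\in[\Lambda,2\Lambda]}(zx-z^2/2),\qquad a(x)=\frac{w_ge^{M(x)}}{\tau h}.
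\]
For $x\ge0$ we have $w_gF_j(x)/\tau\lesssim a(x)(1+|x-z_j|/h)^{-4}$. The $z_j$ are $h$ apart, so
\[
\sum_j1\wedge\frac{w_gF_j(x)}\tau\lesssim a(x)\wedge a(x)^{1/4}.
\]
The density of $|V_g|$ is at most $2\phi(x-s)$. Since $M(x)\le(x-s)^2/2+2\Lambda s$, we have $a(x)\phi(x-s)\le e^{2A}w_g/(\tau h)$. Moreover, $(\log a)'\ge\Lambda$. Consequently,
\[
\E\Big[\Big(\sum_j1\wedge\frac{w_g|F_j(V_g)|}\tau\Big)^2\Big]\lesssim\frac{w_g}{\tau h}\int_0^\infty a(x)\wedge a(x)^{-1/2}\,dx\le\frac{3w_g}{\tau h\Lambda}=\frac{3w_g}{\tau b}.
\]
The weights of the groups with $n_g\ge2$ sum to at most $\alpha$, and $Jb\asymp\Lambda^2$. This proves \eqref{eq:Q}. We fix $C_1$ so large that $Q\le1/2$.

\emph{Step 2: variance.} The Efron--Stein inequality \citep[Theorem 3.1]{BLM} bounds the variance of a function $S_0$ of independent inputs by $\sum_i\E[(S_0-S^{(i)})^2]$, for any $S^{(i)}$ that does not depend on input $i$. We obtain $S^{(i)}$ by deleting one group or one $\xi_j$. Since $|\tanh(z+y)-\tanh z|\le2(1\wedge|y|)$,
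\[
\Var(S_0)\le4Q/J\lesssim\alpha b/(\tau\Lambda^4).
\]

\emph{Step 3: mean.} Fix $j$ and drop it from $\zeta_{gj}$. Put $\zeta_g^+=\sign(V_g)\zeta_g$. Because $G_j$ is odd and the $N_u$ are symmetric, $\zeta_g^+$ and $\sign(V_g)$ are independent given $|V_g|$. Their conditional means are
\[
w_gF_j(|V_g|)/\tau\ge0\qquad\text{and}\qquad\vartheta_g:=\tanh(s|V_g|)\in[0,s|V_g|].
\]
Let $\zeta_g^\circ$ be $\zeta_g^+$ multiplied by an independent fair sign. For $z\in\R$, let $f=\tanh(z+\cdot)$ and let $f_o(y)=(f(y)-f(-y))/2$. Then $|f''|,|f_o''|\le1$, $f_o\ge0$ on $[0,\infty)$, and
\[
\E[f(\zeta_g)]-\E[f(\zeta_g^\circ)]=\E[\vartheta_gf_o(\zeta_g^+)].
\]
Write $e_0=sD/(bn^2\tau^2)$. If $n_g\ge2$, expand $f_o$ to second order about the conditional mean of $\zeta_g^+$. Lemma \ref{lem:kernel} gives
\[
\E[f(\zeta_g)]\ge\E[f(\zeta_g^\circ)]-n_ge_0 .
\]
If $n_g=1$, let $d=\E[\vartheta_g\zeta_g^+]=\E[F_j(V_g)]/(n\tau)\ge0$. Then
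\begin{align*}
\E[\vartheta_gf_o(\zeta_g^+)]&\ge f'(0)d-\tfrac12\E[\vartheta_g\zeta_g^2],\\
\E[f(\zeta_g^\circ+d)]-\E[f(\zeta_g^\circ)]&\le f'(0)d+d\,\E|\zeta_g|+\tfrac12d^2 .
\end{align*}
Note that $d\le\E|\zeta_g|$ and $d\le s\E|V_g\zeta_g|$. Thus each of $\E[\vartheta_g\zeta_g^2]$, $d\,\E|\zeta_g|$ and $d^2$ is at most $s\E[(1+V_g^2)\zeta_g^2]\le e_0$. It follows that
\[
\E[f(\zeta_g)]\ge\E[f(\zeta_g^\circ+d)]-2e_0 .
\]

These bounds hold for every $z$, so we may replace the groups one at a time. There are at least $n/2$ singletons. By Lemma \ref{lem:kernel}, their drifts $d$ add up to at least $t:=cs\Lambda/\tau$ for a constant $c\in(0,1]$, and $t\le1$. With $Z_j^\circ=\sum_g\zeta_{gj}^\circ+\xi_j$, which is symmetric, we obtain
\[
\E[\tanh Z_j]\ge\E[\tanh(Z_j^\circ+t)-\tanh Z_j^\circ]-2ne_0\ge\frac{t\,\P(|Z_j^\circ|\le1)}{\cosh^2(2)}-2ne_0 .
\]
Truncating each $\zeta_{gj}^\circ$ at $1$ and applying Chebyshev's inequality gives
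\[
\P(|Z_j^\circ|>1)\le\sum_g\E[1\wedge\zeta_{gj}^2]+\Var(\xi_j).
\]
The average of the right side over $j$ is at most $Q\le1/2$. Finally, $ne_0=o(t)$ by \eqref{eq:slack}. Hence $\E[S_0]\gtrsim t$.
\end{proof}

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The midpoint uses budget $(\varepsilon/2,\delta)$. The Winsorized mean has sensitivity $6L/n$, and $S(m,\tau_i)$ has sensitivity at most $2\Delta/(Jn\tau_i)$. Either branch therefore uses a further $\varepsilon/2$, which proves privacy.

By \eqref{eq:hist}, \eqref{eq:regime} and Lemma \ref{lem:mid}, $|m_0-\mu|\le A/\Lambda\le1$ with probability at least $1-\gamma/4$. A union bound gives $\max_u|X_u-\mu|\le3L-1$ with probability $1-o(1)$. On the latter event, $\Pi$ has no effect for any center within distance $1$ of $\mu$.

In the first branch, the output is then the empirical mean plus Laplace noise. This variable has mean $\mu$ and variance
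\[
\sum_g\frac{n_g^2}{n^2}+\frac{b^2}n+\frac{288L^2}{n^2\varepsilon^2}\le\frac{\alpha n_\star}n+\frac2n+\frac{288L^2}{n^2\varepsilon^2}\lesssim r^2 .
\]
Chebyshev's inequality finishes this case.

In the second branch, put $r_0=\alpha\sqrt b/\Lambda^4\asymp r$. By \eqref{eq:regime}, we have $nb\alpha^2\ge n^{2\kappa}$, $i_\star\lesssim\log n$ and $i_\star D/(n\varepsilon)\le r_0$. Fix $i<i_\star$ and a deterministic $m$ with $R_i/2\le|m-\mu|\le R_i$. Consider $S_0(m,\tau_i)$ plus the noise of round $i$. By Lemma \ref{lem:test} and Chebyshev's inequality, its sign differs from that of $\mu-m$ with probability at most a constant times
\[
\frac{\tau_i^2}{R_i^2\Lambda^2}\Big(\frac{\alpha b}{\tau_i\Lambda^4}+\frac{i_\star^2D^2}{n^2\varepsilon^2\tau_i^2}\Big)\lesssim\frac{\alpha^2b}{R_i^2\Lambda^8}+\frac{\alpha b}{R_i\Lambda^5}+\frac{r_0^2}{R_i^2}\lesssim\frac{r_0}{R_i}.
\]
The iterate $m_i$ lies on a deterministic grid that has at most $2A+1$ points within $R_i$ of $\mu$. A union bound over these points and over all rounds gives total failure probability $\lesssim\sum_{i<i_\star}r_0/R_i\le8/C_2$. Choose $C_2$ to make it at most $\gamma/2$.

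Outside all the failure events, $|m_i-\mu|\le R_i$ by induction. Indeed, either $|m_i-\mu|<R_i/2$ or the step points towards $\mu$. In both cases the distance after the step is at most $3R_i/4$, and rounding adds at most $R_i/8$. Thus $|m_{i_\star}-\mu|\le C_2r_0$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All implicit constants in this proof are absolute. Set
\[
\eta=\frac{1/2-\gamma}{50},\qquad K=\max\Big\{\frac{\alpha n}{n_\star},\frac{L^8}b\Big\},\qquad\theta=\frac{\eta\alpha}{L^2},\qquad s=\frac{c\,\eta^2\alpha}{\sqrt K},
\]
where $c\in(0,1]$ is a small absolute constant. Then $s=c\eta^2r\le L^{-4}$ and $K\le n^2$. We construct one prior on partitions under which $\mu=0$ and $\mu=s$ are nearly indistinguishable.

\emph{Step 1: the prior.} For $x\ge0$, define the decreasing function
\[
f(x)=\frac{\theta}{(K+x)^{1+\theta}}+\frac{\eta\alpha K}{(K+x)^2}.
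\]
It satisfies $\int_0^\infty f=K^{-\theta}+\eta\alpha\in[0.9,1.1]$ and $f(x)\le2\eta\alpha/(K+x)$. Since $0\le-xf'(x)/f(x)\le2$,
\begin{equation}\label{eq:doubling}
(1\vee t)^{-2}\le\frac{f(tx)}{f(x)}\le(1\vee t^{-1})^2\qquad(t>0).
\end{equation}
Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of unit rate. Let $\beta_g$ be i.i.d.\ with density $2\sin^2(\pi x)$ on $[1,2]$. Put $W_g=\beta_gf(\Gamma_g)$ and $w_g=W_g/\sum_{g'}W_{g'}$. Given the weights, each user independently joins group $g$ with probability $w_g$. All of this is independent of the effects and the noise. Let $\mathbb Q_\mu$ be the resulting law of $X$.

\emph{Step 2: the partition is usually admissible.} The sum $\sum_gf(\Gamma_g)$ has mean at least $0.9$ and variance $\int f^2=o(1)$. So the event $\mathcal W=\{\sum_gW_g\ge1/2\}$ has probability $1-o(1)$. On $\mathcal W$, we have $w_g\le4f(\Gamma_g)\le8\eta n_\star/n$. Given such weights, some group has $n_\star$ or more members with probability at most
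\[
\sum_g(enw_g/n_\star)^{n_\star}\le en\,2^{1-n_\star}=o(1).
\]
Given such weights, a fixed user has a partner with probability at most
\[
\sum_gw_g(1\wedge nw_g)\le4\sum_{\Gamma_g\le n^2}f(\Gamma_g)+4nf(n^2).
\]
The right side has expectation at most $4\theta\log(1+n^2)+4\eta\alpha+8\eta\alpha/n\le20\eta\alpha$. By Markov's inequality, the partition is admissible with probability at least $1-20\eta-o(1)$.

\emph{Step 3: a shift as a change of weights.} Let $V_g=\mu+U_g$ and $P=\sum_gW_g\delta_{V_g}$. Given $P$, the $X_u$ are i.i.d.\ with density $P*\phi_b/P(\R)$. The points $(\Gamma_g,V_g)$ form a Poisson process with intensity $\phi(v-\mu)\,dx\,dv$, with independent marks $\beta_g$. The map
\[
(x,v)\mapsto(xe^{-sv+s^2/2},v)
\]
carries the intensity for $\mu=0$ to the intensity for $\mu=s$. From now on we generate the points with $\mu=0$. Then $\mathbb Q_0$ and $\mathbb Q_s$ arise, respectively, from
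\[
P_0=\sum_gW_g\delta_{V_g}\quad\text{and}\quad P_1=\sum_g\varrho_gW_g\delta_{V_g},\qquad\varrho_g:=\frac{f(\Gamma_ge^{-sV_g+s^2/2})}{f(\Gamma_g)} .
\]
The factors $\varrho_g$ do not involve the marks, and \eqref{eq:doubling} gives
\begin{equation}\label{eq:tilt}
|\log\varrho_g|\le2s(1+|V_g|).
\end{equation}

\emph{Step 4: the correction.} Take $\Omega=4L/b$, and let $h$, $I_j$ and $\jb$ be as in Lemma \ref{lem:quad}. Let $\mathcal J$ index the cells that meet $[-2L,2L]$, so that $|\mathcal J|\lesssim L^2/b$. Put $p_j=\int_{I_j}\phi$. As $hL\le1$ and $b\ge1/n$,
\[
p_j\asymp h\phi(v)\quad\text{and}\quad p_j\ge n^{-6}\qquad\text{for }j\in\mathcal J,\ v\in I_j .
\]
For $j\in\mathcal J$, list the values $\Gamma_g$ with $V_g\in I_j$ as $E_{j1}/p_j<E_{j2}/p_j<\cdots$. Then $(E_{ji})_i$ is a Poisson process of unit rate. Call the first
\[
m_j:=8+\lfloor Kp_j\rfloor
\]
of these groups \emph{leading} and the others \emph{minor}. Groups outside these cells are \emph{remote}. Let $\nu_j$ be the uniform distribution on the leading locations in $I_j$. For $j\notin\mathcal J$, let $\nu_j=\delta_{jh}$. Apply Lemma \ref{lem:quad} to
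\[
\lambda=\sum_{g\text{ minor}}\frac{(1-\varrho_g)W_g}{\phi(V_g)}\,\delta_{V_g}.
\]
For a leading group $g$ in cell $j$, define the correction $c_g=a_j\phi(V_g)/m_j$.

We bound the moments of the $a_j$. For $i\ge9$, we have $\E[(i/E_{ji})^8]=i^8/((i-1)\cdots(i-8))\lesssim1$. By \eqref{eq:doubling} and Minkowski's inequality, the total weight of the minor groups in $I_j$ has $L^4(\P)$ norm at most a constant times
\[
\sum_{i\ge9}f(i/p_j)\le p_j\int_0^\infty f\lesssim p_j .
\]
On these cells, \eqref{eq:tilt} gives $|1-\varrho_g|\lesssim s\jb$. Hence $\E[|\lambda|(I_j)^4]\lesssim(sh\jb)^4$ for $j\in\mathcal J$, while $\lambda$ vanishes on the other cells. Lemma \ref{lem:quad} yields
\begin{equation}\label{eq:moments}
\E\sum_j\Big(\frac{a_j}h\Big)^4\lesssim|\mathcal J|s^4L^4,\qquad
\E\sum_j\Big(\frac{a_j}{h}\Big)^4\jb^{-8}\lesssim\frac{s^4}h,\qquad
\E\Big[|\lambda|(\R)+\sum_j|a_j|\Big]\lesssim sL^2\le1 .
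\end{equation}

\emph{Step 5: hiding the correction.} Condition on the $\sigma$-field $\mathcal F$ generated by all $(\Gamma_g,V_g)$ and by the marks of the minor and remote groups. This fixes all $\varrho_g$ and $c_g$, and the leading marks remain i.i.d. Let $\mathsf d$ be the total variation distance between the conditional laws of
\[
(\varrho_gW_g)_{g\text{ leading}}\qquad\text{and}\qquad(W_g+c_g)_{g\text{ leading}}.
\]
The square root $\psi$ of the density of a mark is Lipschitz and compactly supported. Differentiating along translations and dilations gives
\[
\|\psi(\cdot-y)-\psi\|_2\le|y|\,\|\psi'\|_2,\qquad\|\varrho^{-1/2}\psi(\cdot/\varrho)-\psi\|_2\le|\log\varrho|\,\|x\psi'+\psi/2\|_2 .
\]
Total variation is bounded by Hellinger distance, whose square is subadditive over independent coordinates. Therefore
\begin{equation}\label{eq:hell}
\mathsf d^2\lesssim\sum_{g\text{ leading}}(\log\varrho_g)^2+\sum_{g\text{ leading}}\frac{c_g^2}{f(\Gamma_g)^2}.
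\end{equation}
By \eqref{eq:tilt}, the first sum is $\lesssim s^2\sum_{j\in\mathcal J}m_j\jb^2\lesssim s^2(|\mathcal J|L^2+K)\lesssim s^2K$.

For the second sum, let $B_j=(1\vee E_{jm_j}/m_j)^4$, so that $\E[B_j^2]\lesssim1$. By monotonicity and \eqref{eq:doubling}, cell $j$ contributes at most a constant times
\[
\Big(\frac{a_j}h\Big)^2B_j\,\frac{p_j^2}{m_jf(m_j/p_j)^2}.
\]
If $Kp_j\ge1$, then $Kp_j\le m_j\le9Kp_j$, and the second term of $f$ gives $f(m_j/p_j)\gtrsim\eta\alpha/K$. If $Kp_j<1$, then $m_j=8$, and the first term gives $f(m_j/p_j)\ge\theta(p_j/9)^{1+\theta}\gtrsim\theta p_j$, because $p_j\ge n^{-6}$. In both cases,
\[
\frac{p_j^2}{m_jf(m_j/p_j)^2}\lesssim\frac{Kp_j+L^4}{\eta^2\alpha^2}.
\]
We have $\sum_{j\in\mathcal J}p_j^2\jb^8\lesssim h$. So the Cauchy--Schwarz inequality and \eqref{eq:moments} give
\[
\E\sum_{j\in\mathcal J}\Big(\frac{a_j}h\Big)^2B_jp_j\lesssim\Big(\frac{s^4}h\Big)^{1/2}h^{1/2}=s^2,\qquad
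\E\sum_{j\in\mathcal J}\Big(\frac{a_j}h\Big)^2B_j\lesssim|\mathcal J|s^2L^2 .
\]
Substituting in \eqref{eq:hell} and using $|\mathcal J|L^6\lesssim L^8/b\le K$, we obtain
\[
\E[\mathsf d^2]\lesssim\frac{s^2K}{\eta^2\alpha^2}=c^2\eta^2 .
\]
Fix $c$ so that $\E[\mathsf d]\le\eta$.

Now build $P_0$ and $P_1$ from the same $\mathcal F$ but from two copies of the leading marks, joined by a maximal coupling of the two vectors above. This preserves the law of each measure. On an event $\mathcal C$ of probability at least $1-\eta$, the weight of every leading group in $P_1$ equals its weight in $P_0$ plus $c_g$.

\emph{Step 6: the two densities nearly agree.} Put $\varkappa=\sum_{j\in\Z}a_j\nu_j-\lambda$, and let $\phi\varkappa$ be the measure with density $\phi$ with respect to $\varkappa$. On $\mathcal C$,
\[
P_1-P_0=\phi\varkappa-\sum_{j\notin\mathcal J}a_j\,\phi\nu_j+P_1^{\rm remote}-P_0^{\rm remote}.
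\]
The last three terms are supported on $\{|v|>2L\}$, where $\phi\le n^{-2}$. The sum has expected total variation norm $O(n^{-2})$ by \eqref{eq:moments}. The remote parts have expected mass $O(n^{-2})$ by Step 3, since $\P(|\mu+U_g|>2L)\lesssim n^{-2}$ for $\mu\in\{0,s\}$.

For the first term, let $b'=b/\sqrt{1+b^2}\ge b/\sqrt2$ and use the identity
\[
\phi(v)\phi_b(x-v)=\phi_{\sqrt{1+b^2}}(x)\,\phi_{b'}\Big(v-\frac x{1+b^2}\Big).
\]
The Fourier transform of $\varkappa$ vanishes on $[-\Omega,\Omega]$. By Fourier inversion,
\[
\|(\phi\varkappa)*\phi_b\|_1\le\|\varkappa*\phi_{b'}\|_\infty\le|\varkappa|(\R)\int_{|t|>\Omega}e^{-b^2t^2/4}\,dt\lesssim\frac{|\varkappa|(\R)}{bn^4}\le\frac{|\varkappa|(\R)}{n^3}.
\]
With \eqref{eq:moments}, this shows $\E[\mathbf 1_{\mathcal C}\|(P_1-P_0)*\phi_b\|_1]\lesssim n^{-2}$.

The two normalized densities are within total variation distance $\|(P_1-P_0)*\phi_b\|_1/P_0(\R)$. Their $n$-fold products are within $n$ times this distance. Since $P_0(\R)\ge1/2$ with probability $1-o(1)$, we conclude that
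\[
d_{TV}(\mathbb Q_0,\mathbb Q_s)\le\eta+o(1).
\]

\emph{Step 7: conclusion.} For every estimator,
\[
\mathbb Q_0(|\mathcal A|\ge s/2)+\mathbb Q_s(|\mathcal A-s|\ge s/2)\ge1-\eta-o(1).
\]
By Step 2, inadmissible partitions contribute at most $20\eta+o(1)$ to each term. So for some $\mu\in\{0,s\}$ and some admissible partition, $\P(|\mathcal A-\mu|\ge s/2)\ge1/2-21\eta>\gamma$. This is the claim with $c_\gamma=c\eta^2/2$.
\end{proof}

\section{Proofs of Section \ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The three kinds of messages have $\ell_1$ sensitivity at most $2$, $6L$ and $2\Delta$. Privacy follows by composition.

For accuracy we follow the proof of Theorem \ref{thm:upper}. The hypothesis implies $r\ge n^\kappa/(\varepsilon\sqrt n)$ and $nb\alpha^2\ge n\varepsilon^2b^2\alpha^2\ge n^{2\kappa}$. Bernstein's inequality and a union bound over the $O(n\Lambda)$ bins bound the histogram error by $O(L/(\varepsilon\sqrt n))\le n^{-\kappa/2}$, with probability $1-o(1)$. The bin near $\mu+\Lambda$ used in the proof of Lemma \ref{lem:mid} is among those retained, so that proof still applies.

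In the first branch, the averaged noise has variance $288L^2/(n\varepsilon^2)\lesssim r^2$. In round $i$ of the second branch, the server computes \eqref{eq:S} with independent symmetric $\xi_j$ that satisfy
\[
\Var(\xi_j)=\frac{32\,i_\star^2\Delta^2}{n\varepsilon^2\tau_i^2}\le\frac{32\,i_\star^2D^2\Lambda^4}{n\varepsilon^2b^2\alpha^2}\cdot\frac{\alpha}{\tau_i\Lambda^2}\le\frac\alpha{\tau_i\Lambda^2}.
\]
Here we used $\tau_i\ge\alpha/\Lambda^2$ and $i_\star\lesssim\log n$. Thus Lemma \ref{lem:test} applies. The union bound and the induction in Appendix \ref{app:upper} go through with the central noise term removed.
\end{proof}

\end{document}
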